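# The Price of Using the Sensor Order in Unsupervised Sensor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In unsupervised sensor selection (USS), a learner seeks the best trade-off between cost and accuracy in a cascade of $K$ sensors, without seeing any label. Existing algorithms bound the difference of two error rates by a disagreement probability, which leads to the Weak Dominance (WD) property. This bound ignores the fact that the sensors are ordered by accuracy. We ask what the order adds, and how long it takes to exploit it. The order gives a sharper bound and a larger learnable class, which we call Ordered Dominance (OD). However, the worst-case regret on this class stays linear for $K^{(1/2+o(1))K}$ rounds. For suitable costs, no maximal learnable class that contains the strongly dominant instances can be learned faster. If the order holds only up to a small tolerance $\eta$, the number of rounds needed is $\min\{\eta^{-2}\log K,\ \sqrt K/\eta,\ K^{K/2}\}^{1+o(1)}$.

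## 1 Introduction

Diagnostic and screening systems often run cheap tests before expensive ones. The operator usually knows which tests are more accurate, but not by how much, and may never learn which predictions were correct. The USS problem [1, 2] asks at which test such a system should stop.

Without labels, error rates cannot be estimated. The standard remedy is a proxy: two error rates differ by at most the probability that the two sensors disagree. Under Strong Dominance (SD) this proxy is exact. Under WD it is accurate enough to rule out every sensor after the optimal one.

Verma et al. [2] observed that WD remains sufficient when the accuracy order is unknown. The order is thus a piece of prior knowledge that WD leaves unused. Does it give a better proxy, and can that proxy be learned as cheaply as a disagreement probability? Our contributions are the following.

- We find the best proxy. It is the value of a least absolute deviation problem involving all the sensors, and it defines the OD class. For independent sensors it can be $O(K^{-1/3})$ when the disagreement probability is a constant.
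- We give a polynomial-time algorithm for OD and a matching lower bound. With an exact order and worst-case costs, the minimax regret grows as $T^{2/3}(\log T)^{1/3}$, with leading factor $K^{(1/6+o(1))K}$.
- We show that another choice of maximal class does not help. For the costs used in our lower bounds, OD is the only maximal learnable class that contains SD and has sublinear minimax regret.
- We determine the learning time when the order is approximate. It has three regimes.

### 1.1 Related Work

Hanawal et al. [1] introduced USS, SD and WD. Verma et al. [2] proposed USS-UCB for WD and stated a regret bound of order $(K\log T)^{1/3}T^{2/3}$. Later work treats Thompson sampling [3] and contexts [4]. All these methods use pairwise disagreements, and their guarantees require WD. We know of no earlier study of the best proxy under an order constraint.

Balsubramani and Freund [5] optimize over unknown labels subject to numerical bounds on error rates. Maia Polo et al. [6] bound a classifier's accuracy given a label model, and prove asymptotic normality when the dual solutions stay bounded. Our duality step is of the same kind as theirs. Our constraints are only ordinal, and the size of the dual solutions is the main issue.

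The super-exponential growth comes from the ill-conditioned binary matrices of Alon and Vũ [7], which extend a construction of Håstad [8]. Our upper bound adapts the use of Lewis's change of density [9] in $\ell_1$ sampling [10, 11]. One lower bound adapts the moment-matching method of support-size estimation [12, 13].

## 2 USS Problem

There are $K\ge2$ sensors with known cumulative costs $C_1\le\dots\le C_K$. We assume $C_K-C_1\le2$. An instance $\theta$ is a law of $(Y,S)$, where $Y\in\{0,1\}$ is the label and $S=(Y^1,\dots,Y^K)\in\{0,1\}^K$ lists the outputs. We call the law $Q$ of $S$ the *output law*. In round $t$ a fresh copy is drawn, and the learner picks $I_t\in[K]$ and sees $Y_t^1,\dots,Y_t^{I_t}$.

Write $\gamma_j=\mathbb P\{Y^j\ne Y\}$ and $p_{ij}=\mathbb P\{Y^i\ne Y^j\}$. The gap of sensor $j$ is $\Delta_j=C_j+\gamma_j-\min_k(C_k+\gamma_k)\le3$, and $j$ is optimal if $\Delta_j=0$. The regret is $\mathcal R_T=\sum_{t\le T}\Delta_{I_t}$.

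A class $\Theta$ is *learnable* if one algorithm has $\mathbb E\mathcal R_T=o(T)$ on each of its members. Its minimax regret is $\mathcal R_T^*(\Theta)=\inf_{\mathcal A}\sup_{\theta\in\Theta}\mathbb E\mathcal R_T$.

We describe the knowledge of the order by a known tolerance $\eta\in[0,1]$:
$$\Theta_\eta=\{\theta:\ \gamma_l\le\gamma_k+\eta\ \text{ for all }k<l\}.$$
The ordered and unordered settings of [2] are $\eta=0$ and $\eta=1$. A learnable subset of $\Theta_\eta$ is *maximal* if no strictly larger subset of $\Theta_\eta$ is learnable. Throughout, $\lesssim$ hides absolute constants.

### 2.1 Strong, Weak and Ordered Dominance

An instance satisfies SD if, almost surely, $Y^i=Y$ implies $Y^j=Y$ for all $j>i$. It satisfies WD if its last optimal sensor $i^\star$ has $C_j-C_{i^\star}>p_{i^\star j}$ for all $j>i^\star$.

WD rests on the inequality $\gamma_i-\gamma_j\le p_{ij}$. For $i<j$, the smallest function of the output law that can replace $p_{ij}$ is
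$$q_{ij}(Q)=\max\{\gamma_i-\gamma_j:\ \theta\in\Theta_\eta\text{ has output law }Q\}.\tag{1}$$
Taking $Y$ to be an independent fair coin shows that $0\le q_{ij}\le p_{ij}$.

**Definition 1 (Ordered Dominance).** An instance in $\Theta_\eta$ satisfies OD if some optimal sensor $i^\star$ has $C_j-C_{i^\star}\ge q_{i^\star j}(Q)$ for all $j>i^\star$. The set of these instances is $\Theta_{\rm OD}$.

Every SD or WD instance in $\Theta_\eta$ satisfies OD. For $\eta=1$, the choice $Y=Y^j$ gives $q_{ij}=p_{ij}$. So disagreement is the best proxy when the order is unknown. Section 5 shows that this fails for $\eta=0$.

Let $y(s)=\mathbb E[2Y-1\mid S=s]\in[-1,1]$. Since $\mathbb 1\{Y^k\ne Y\}=Y-(2Y-1)Y^k$, we have
$$\gamma_k-\gamma_l=\mathbb E_Q[y(S)(Y^l-Y^k)].\tag{2}$$
Hence (1) is a linear program in $y$.

**Proposition 1.** For $\mu=(\mu_{kl})_{k<l}$, let $w^\mu=e_j-e_i+\sum_{k<l}\mu_{kl}(e_l-e_k)$. Then
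$$q_{ij}(Q)=\min_{\mu\ge0}\Big\{\mathbb E_Q|\langle w^\mu,S\rangle|+\eta\|\mu\|_1\Big\}.\tag{3}$$

*Proof.* The program is feasible and bounded. Attach the multiplier $\mu_{kl}$ to the constraint $\mathbb E_Q[y(S)(Y^l-Y^k)]+\eta\ge0$. The Lagrangian is $\mathbb E_Q[y(S)\langle w^\mu,S\rangle]+\eta\|\mu\|_1$. Maximize it over $|y|\le1$ and apply strong duality. ∎

The choice $\mu=0$ recovers $p_{ij}$.

## 3 Algorithm Under OD Property

The difficulty of estimating (3) depends on the size of the weights. Let $\chi(d)$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $A\in\{0,1\}^{d\times d}$. Alon and Vũ [7] proved that
$$\chi(d)=d^{(1/2+o(1))d}.\tag{4}$$
With $4/0=\infty$, define
$$W=\min\{4/\eta,\ K^2\chi(K)\},\qquad H=W\min\{W\log K,\ \sqrt K\log(KW)\}.$$
Note that $H\ge W\ge4$.

**Lemma 1.** For every $Q$ and $i<j$, some minimizer in (3) has $\|w^\mu\|_1\le W$.

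**Lemma 2.** There is an absolute constant $a_0$ with the following property. Let $L\ge1$, and let $\hat Q$ be the empirical law of $n\ge HL$ independent draws from $Q$. With probability at least $1-e^{-L}$,
$$|q_{ij}(\hat Q)-q_{ij}(Q)|\le a_0\sqrt{HL/n}\quad\text{for all }i<j.$$

The proofs are in Appendices A and B.

### 3.1 USS-LP

The proxy $q_{ij}$ can depend on sensors after $j$, so the algorithm explores with the whole cascade. Define
$$\Phi_T(h)=\min\Big\{T,\ \big(hT^2\log(e+T/h)\big)^{1/3}\Big\}.$$

> **USS-LP.** Input: $T$, $\eta$ and the costs.
>
> 1. Set $L=\log(e+T/H)$, $n=\lceil\Phi_T(H)\rceil$ and $\Psi=a_0\sqrt{HL/n}$.
> 2. Select sensor $K$ for $n$ rounds, and form the empirical output law $\hat Q$.
> 3. Compute $\hat{\mathcal B}=\{i:\ C_j-C_i\ge q_{ij}(\hat Q)-\Psi\text{ for all }j>i\}$.
> 4. Select $I=\min\hat{\mathcal B}$ in all remaining rounds.

The set $\hat{\mathcal B}$ always contains $K$. By (2), each $q_{ij}(\hat Q)$ is the value of a linear program with at most $n$ variables and $O(n+K^2)$ constraints.

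### 3.2 Regret Analysis

**Theorem 1.** For every $\eta$ and every instance in $\Theta_{\rm OD}$, USS-LP has $\mathbb E\mathcal R_T\lesssim\Phi_T(H)$.

*Proof.* If $HL\ge T$, then $\Phi_T(H)=T$ and the claim is trivial. Otherwise $HL\le\Phi_T(H)\le n$, so Lemma 2 applies. On its event, OD gives $i^\star\in\hat{\mathcal B}$, and hence $I\le i^\star$. If $I<i^\star$, then
$$\Delta_I\le q_{Ii^\star}(Q)-(C_{i^\star}-C_I)\le2\Psi.$$
Therefore $\mathbb E\mathcal R_T\le3n+2\Psi T+3Te^{-L}$. Finally, $\Psi T\le a_0\Phi_T(H)$ and $Te^{-L}\le H\le\Phi_T(H)$. ∎

Restarting with doubled horizons shows that $\Theta_{\rm OD}$ is learnable.

**Remark 1.** OD includes the instances where the WD inequalities hold non-strictly, and some where they fail (Section 5). So Proposition 1 and Theorem 1 of [2], which say that the non-strict class is unlearnable and that WD is maximal, do not hold as stated. We use neither.

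Our lower bounds use the cost vectors
$$C^{(b)}=(0,b,2,\dots,2),\qquad 0<b<1.$$
Only sensors 1 and 2 can then be optimal. The others matter through the order constraints that they impose.

**Theorem 2.** Let $\eta=0$ and $K\ge4$, with costs $C^{(1/8)}$. For every $T$,
$$\mathcal R_T^*(\Theta_{\rm OD})\ge\tfrac1{128}\,\Phi_T(\chi(K-3)).$$

The proof is in Appendices C and D. For $\eta=0$, both $H$ and $\chi(K-3)$ equal $K^{(1/2+o(1))K}$ by (4). This gives the following result.

**Corollary 1.** For an exact order, $K\ge4$ and worst-case costs, the minimax regret on $\Theta_{\rm OD}$ is of order $T$ up to a horizon $K^{(1/2+o(1))K}$. For sufficiently large $T$ it is $K^{(1/6+o(1))K}\,T^{2/3}(\log T)^{1/3}$.

**Discussion on optimality.** One might hope that a different maximal class is cheaper to learn. The next theorem, proved in Appendix E, rules this out.

**Theorem 3.** Fix any $\eta$ and costs $C^{(b)}$. Then $\Theta_{\rm OD}$ is a maximal learnable class. Let $\Theta$ be any maximal learnable class containing the SD instances. If $\Theta$ omits an OD instance with output law $Q$, then $q_{12}(Q)>b$ and
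$$\mathcal R_T^*(\Theta)\ge\tfrac T2\min\{b,\ q_{12}(Q)-b\}\quad\text{for all }T.$$
Consequently, $\Theta_{\rm OD}$ is the only such class with sublinear minimax regret, and the bound of Theorem 2 holds for every such class.

## 4 Approximate Ordering of Sensors

A positive tolerance weakens the proxy, but it also penalizes large weights in (3). To measure the effect, let the *learning time* $\tau(K,\eta)$ be the least $T$ such that $\mathcal R_T^*(\Theta_{\rm OD})\le T/200$ for every cost vector.

**Theorem 4.** As $K\to\infty$, uniformly over $0\le\eta\le1/300$,
$$\tau(K,\eta)=\min\Big\{\frac{\log K}{\eta^2},\ \frac{\sqrt K}{\eta},\ K^{K/2}\Big\}^{1+o(1)}.$$
For $K^{-1/5}\le\eta\le1/300$, the learning time is $\eta^{-2}\log K$ up to absolute constants.

The proof is in Appendix F. Up to the power $1+o(1)$, the three regimes are as follows.

| Tolerance | Learning time | What the learner must detect |
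|---|---|---|
| $\eta\ge K^{-1/2}$ | $\eta^{-2}\log K$ | A linear relation among about $\eta^{-2}$ sensors |
| $K^{-K/2}\le\eta\le K^{-1/2}$ | $\sqrt K/\eta$ | A relation among about $K$ sensors, on an event of probability about $\eta\sqrt K$ |
| $\eta\le K^{-K/2}$ | $K^{K/2}$ | An event of probability about $K^{-K/2}$ |

The lower bounds in Theorem 4 hold even if all outputs are revealed for free after each round.

## 5 Examples

We illustrate what the order gains when $\eta=0$.

**Three sensors.** Take the error rates $(0.4,0.1,0.05)$ used in [2], with independent errors and cumulative costs $(0,0.415,0.5)$. Sensor 1 is optimal, and $(p_{12},p_{13},p_{23})=(0.42,0.41,0.14)$.

WD fails because $p_{12}>0.415$. At the true disagreement probabilities, the selection rule of USS-UCB returns sensor 3, whose gap is $0.15$. But the order gives $q_{12}\le q_{13}\le0.41$, so OD holds.

**Long cascades.** With many sensors the gain is larger.

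**Proposition 2.** Suppose that the error events of an instance in $\Theta_0$ are pairwise independent. For $i<j$ and $1\le m\le\min\{i,K-j+1\}$,
$$q_{ij}\le\gamma_{i-m+1}-\gamma_{j+m-1}+(2m)^{-1/2}.$$

*Proof.* Let $w$ equal $-1/m$ on $\{i-m+1,\dots,i\}$, equal $1/m$ on $\{j,\dots,j+m-1\}$, and vanish elsewhere. By (2), any ordered instance with the same output law and error rates $\gamma'$ has
$$\gamma_i'-\gamma_j'\le-\langle w,\gamma'\rangle\le\mathbb E|\langle w,S\rangle|.$$
Since $w$ sums to zero, $|\langle w,S\rangle|=|\sum_kw_k\mathbb 1\{Y^k\ne Y\}|$. In the given instance, this sum has variance at most $1/(2m)$, and its mean is at most $\gamma_{i-m+1}-\gamma_{j+m-1}$ in absolute value. ∎

For example, let the error rates fall linearly from $0.4$ to $0.1$. Then $p_{i,i+1}\ge0.18$, whereas $q_{i,i+1}=O(K^{-1/3})$ whenever $i$ is at least $K^{2/3}$ from both ends. The learner does not need to know that the errors are independent.

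## 6 Conclusion

The accuracy order gives a better proxy than disagreement, and a larger learnable class. Using it fully takes $K^{(1/2+o(1))K}$ rounds in the worst case. Using it up to a fixed tolerance takes $O(\log K)$ rounds.

Our hard instances have many sensors of equal accuracy. It remains open to obtain instance-dependent bounds that adapt to the size of the optimal weights in (3).

# Supplementary Material

## A Proof of Lemma 1

Every minimizer has $\eta\|\mu\|_1\le q_{ij}\le1$. Hence $\|w^\mu\|_1\le2+2/\eta\le4/\eta$.

For the other bound, write (3) as the minimization of $\sum_sQ(s)t_s+\eta\|\mu\|_1$ over the polyhedron
$$\{(\mu,t):\ \mu\ge0,\ \ t_s\ge|\langle w^\mu,s\rangle|\text{ for all }s\in\{0,1\}^K\}.$$
It lies in the nonnegative orthant, so some vertex $(\mu,t)$ is optimal. Put $w=w^\mu$, and consider the graph on $[K]$ whose edges are the pairs with $\mu_{kl}>0$. Let $\mathcal V$ consist of the indicator vectors of its connected components, together with all $s\in\{0,1\}^K$ such that $\langle w,s\rangle=0$.

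We claim that $\mathcal V$ spans $\mathbb R^K$. Otherwise, take $v\ne0$ orthogonal to $\mathcal V$. It sums to zero on each component, so $v=\sum\nu_{kl}(e_l-e_k)$ for some $\nu$ supported on the edges. Put $t'_s=\operatorname{sign}(\langle w,s\rangle)\langle v,s\rangle$. For small $\delta>0$, both points $(\mu,t)\pm\delta(\nu,t')$ are feasible. This contradicts the choice of a vertex.

The inner product of $w$ with a component indicator equals that of $e_j-e_i$, so it lies in $\{-1,0,1\}$. Choosing a basis from $\mathcal V$ therefore gives an invertible binary matrix $M$ with $Mw\in\{-1,0,1\}^K$. Thus $\|w\|_1\le K^2\chi(K)$. ∎

## B Proof of Lemma 2

We use symmetrization, contraction, Massart's finite-class lemma, and the inequalities of Bernstein and Talagrand [14]. We also use Lewis's theorem [9]: every finite-dimensional subspace of $L_1(Q)$ has a basis $x=(x_1,\dots,x_d)$ with $\mathbb E[xx^\top/\|x\|_2]=I_d$, where $0/0=0$.

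Define
$$\mathcal F=\{f=\langle w,\cdot\rangle:\ \|w\|_1\le W,\ \mathbb E_Q|f|\le1\},\qquad D=\sup_{f\in\mathcal F}\big|\mathbb E_{\hat Q}|f|-\mathbb E_Q|f|\big|.$$

**Step 1: the estimation error is at most $D$.** We may assume $D\le1$. The minimizer that Lemma 1 gives for $Q$ defines a member of $\mathcal F$, so $q_{ij}(\hat Q)\le q_{ij}(Q)+D$.

Now let $f$ come from the minimizer that Lemma 1 gives for $\hat Q$. If $\mathbb E_Q|f|\le1$, then $f\in\mathcal F$ and $q_{ij}(Q)\le q_{ij}(\hat Q)+D$. Otherwise $f/\mathbb E_Q|f|\in\mathcal F$, and
$$q_{ij}(\hat Q)\ge(1-D)\,\mathbb E_Q|f|\ge1-D\ge q_{ij}(Q)-D.$$

**Step 2: concentration.** Each $f\in\mathcal F$ has $|f|\le W$ and $\mathbb E_Qf^2\le W$. By Talagrand's inequality, with probability at least $1-e^{-L}$,
$$D\lesssim\mathbb ED+\sqrt{WL/n}+WL/n.$$
For a set $E$ of output vectors and independent random signs $\sigma_t$, let
$$\mathrm{Rad}(E)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_t\sigma_tf(S_t)\mathbb 1_E(S_t)\Big|.$$
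Symmetrization and contraction give $\mathbb ED\lesssim\mathrm{Rad}(\{0,1\}^K)$. It suffices to bound this quantity by a constant times $\sqrt{H/n}$.

**Step 3: the first term of $H$.** Since $\|w\|_1\le W$, Massart's lemma for the $K$ coordinates and Jensen's inequality give
$$\mathrm{Rad}(E)\le W\sqrt{2Q(E)\log(2K)/n}.\tag{5}$$
This settles the case $H=W^2\log K$.

**Step 4: the second term of $H$.** Let $x$ be a Lewis basis for the span of the coordinate functions. Taking traces gives $\mathbb E\|x\|_2\le K$. Put $h=W\sqrt K$ and $E=\{\|x\|_2>h\}$. Then $Q(E)\le\sqrt K/W$, and (5) gives
$$\mathrm{Rad}(E)\le\sqrt{2h\log(2K)/n}.$$

For the complement, put $u=x/\|x\|_2$ and $\zeta=n^{-1}\sum_t\sigma_tx(S_t)\mathbb 1_{E^c}(S_t)$. If $f=\langle v,x\rangle$, the Lewis identity gives $v=\mathbb E_Q[fu]$. Let $r=2+\log W$. For $f\in\mathcal F$ we have $\|f\|_{L_{r/(r-1)}(Q)}\le W^{1/r}\le e$. Hölder's inequality then gives
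$$|\langle v,\zeta\rangle|\le e\,\|\langle u,\zeta\rangle\|_{L_r(Q)}.$$

For a fixed unit vector $a$, the variables $\sigma_t\langle a,x(S_t)\rangle\mathbb 1_{E^c}(S_t)$ are centered and bounded by $h$. Their variance is at most $h\,\mathbb E[\langle a,x\rangle^2/\|x\|_2]=h$. The moment form of Bernstein's inequality gives
$$(\mathbb E|\langle a,\zeta\rangle|^r)^{1/r}\lesssim\sqrt{rh/n}+rh/n.$$
By Jensen's inequality and Fubini's theorem, the same bound holds for $\mathrm{Rad}(E^c)$. When $H=h\log(KW)\le n$, both $\mathrm{Rad}(E)$ and $\mathrm{Rad}(E^c)$ are therefore $\lesssim\sqrt{H/n}$. ∎

## C A Construction for the Lower Bounds

From now on the costs are $C^{(b)}$, and $q=q_{12}$. Every sensor $j\ge3$ has gap at least 1, and the OD inequalities for these sensors hold automatically. We use two instances with a given output law $Q$.

- In $\theta_Q^0$, the label is an independent fair coin. Sensor 1 is optimal, and all other gaps are at least $b$. This instance satisfies OD if $q(Q)\le b$.
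- The instance $\theta_Q^1$ attains the maximum in (1). If $q(Q)>b$, then sensor 2 is optimal, sensor 1 has gap $q(Q)-b$, and OD holds.

The next construction lets a rare event control $q$.

Take an invertible $A\in\{0,1\}^{d\times d}$ whose inverse has an entry of absolute value $\chi(d)$. After permuting the rows of $A$, this entry lies in $A^{-1}e_1$. Choose $\sigma\in\{\pm1\}$ so that the negative entries of $\sigma A^{-1}e_1$ carry at least half of its $\ell_1$ norm. Choose $\alpha>0$ so that the negative entries of $v=\sigma\alpha A^{-1}e_1$ sum to $-1/4$. Then $1/4\le\|v\|_1\le1/2$, and
$$\frac1{4d\chi(d)}\le\alpha\le\frac1{2\chi(d)}\le\frac12.\tag{6}$$

Let $\pi$ be a law of $(Z,X)$, where $Z$ is a bit and $X$ is a binary vector of length at most $K-d-3$. Define $Q_\pi$ by drawing a row of the following table. All remaining sensors, including sensor $K$, always output 0.

| Type | Probability | Sensor 1 | Sensor 2 | Next $d$ sensors | Next block |
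|---|---|---|---|---|---|
| $l\in[d]$ | $\lvert v_l\rvert$ | $\mathbb 1\{v_l<0\}$ | 0 | $Ae_l$ | 0 |
| rare | $\alpha$ | 0 | 0 | $Ze_1$ | $X$ |
| idle | $1-\alpha-\lVert v\rVert_1$ | 0 | 0 | 0 | 0 |

For $\delta\ge0$, let
$$\beta_\delta(\pi)=\max\big\{|\mathbb E_\pi[yZ]|:\ \|\mathbb E_\pi[yX]\|_\infty\le\delta\big\},$$
where $y$ ranges over functions of $(Z,X)$ with values in $[-1,1]$.

**Lemma 3.** We have
$$\tfrac14\beta_0(\pi)\le q(Q_\pi)\le\tfrac14\beta_{\eta/\alpha}(\pi)+d^2\chi(d)\,\eta.$$

*Proof.* Consider any instance in $\Theta_\eta$ with output law $Q_\pi$. Since $Y^2=Y^K=0$, we have $\gamma_2=\gamma_K$. The order constraints and (2) then force $|\mathbb E[y(S)Y^k]|\le\eta$ for all $k\ge2$.

Let $u_l$ be $|v_l|$ times the value of $y$ on type $l$, and let $z=\mathbb E_\pi[yZ]$ on the rare type. The constraints become
$$\|Au+\alpha ze_1\|_\infty\le\eta,\qquad\|\mathbb E_\pi[yX]\|_\infty\le\eta/\alpha.$$
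Applying $A^{-1}$ to the first gives $\|u+\sigma zv\|_1\le d^2\chi(d)\eta$. Hence
$$\gamma_1-\gamma_2=-\sum_{l:\,v_l<0}u_l\le|z|/4+d^2\chi(d)\eta,$$
which proves the upper bound.

For the lower bound, specify the conditional mean $y$ of $2Y-1$ type by type. On the rare type, use a maximizer for $\beta_0$, with its sign chosen so that $z=-\sigma\beta_0$. On type $l$, use $\beta_0\operatorname{sign}(v_l)$, and on the idle type use 0. Then $u=\beta_0v$ and $Au+\alpha ze_1=0$. Thus $\gamma_2=\dots=\gamma_K$ and $\gamma_1-\gamma_2=\beta_0/4$. This instance lies in $\Theta_0\subseteq\Theta_\eta$. ∎

## D Proof of Theorem 2

Take $d=K-3$, let $X$ be empty, and write $\chi=\chi(d)$. Put $\varepsilon=\Phi_T(\chi)/(4T)\le1/4$. Let $Q_\pm$ be the output laws obtained from $Z\sim\mathrm{Bernoulli}((1\pm\varepsilon)/2)$. Lemma 3 gives $q(Q_\pm)=(1\pm\varepsilon)/8$. So $\theta_-=\theta^0_{Q_-}$ and $\theta_+=\theta^1_{Q_+}$ satisfy OD, and sensor 1 has gap $\varepsilon/8$ in $\theta_+$.

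Suppose that an algorithm has expected regret at most $\varepsilon T/32$ on both. Let $\mathbb P_\pm$ be the laws of its history, and let $E$ be the event that it selects sensor 1 at most $T/2$ times. Markov's inequality gives $\mathbb P_+(E)\ge1/2$ and $\mathbb P_-(E)\le\varepsilon/2$. By data processing,
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\ge\tfrac12\log\tfrac1{2\varepsilon}.\tag{7}$$

The pair $(Y^1,Y^2)$ has the same law under $Q_+$ and $Q_-$. A round with $I_t\ge3$ contributes divergence at most
$$\alpha\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{2\varepsilon^2}{\chi}.$$
Each such round has gap at least 1, so their expected number under $\theta_+$ is at most $\varepsilon T/32$. Put $x=T/\chi$ and $L=\log(e+x)$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\varepsilon^3x/16\le L/1024.\tag{8}$$

If $x\le10$, then $L<3$, while the right side of (7) is at least $\frac12\log2$. If $x>10$, then $L\le\min\{\sqrt x,2\log x\}$. In that case $\varepsilon\le x^{-1/6}/4$, and the right side of (7) is at least $L/24$. Both cases contradict (8). Hence the minimax regret is at least $\varepsilon T/32=\Phi_T(\chi)/128$. ∎

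## E Proof of Theorem 3

Instances with the same output law induce the same law of actions. A learnable class therefore cannot contain two of them with different unique optimal sensors. Since only sensors 1 and 2 can be optimal, its members with a given output law have a common optimal sensor.

**OD is maximal.** If $\theta\in\Theta_\eta\setminus\Theta_{\rm OD}$ has output law $Q$, then sensor 1 is uniquely optimal and $q(Q)>b$. In the OD instance $\theta_Q^1$, sensor 2 is uniquely optimal. So $\theta$ cannot be added.

**Structure of a maximal class.** Let $\mathcal A$ learn $\Theta$. Fix $Q$, and let $i(Q)\in\{1,2\}$ be optimal in all members of $\Theta$ with output law $Q$. When $q(Q)\le b$, sensor 1 is optimal in every instance with this law, and we take $i(Q)=1$.

Consider the following algorithm. In round $k^2$, for each $k\ge1$, it selects sensor $K$. It then tests whether the empirical law of these $k$ samples is within $k^{-1/4}$ of $Q$ in sup norm. Until the next square, it selects $i(Q)$ if the test accepts. Otherwise it resumes $\mathcal A$, which sees only its own rounds.

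By Hoeffding's inequality and the Borel–Cantelli lemma, the test almost surely errs only finitely often. The rounds given to $\mathcal A$ are chosen independently of its data, so their expected regret is at most that of $\mathcal A$ over $T$ rounds. The new algorithm thus learns $\Theta$ together with every instance in $\Theta_\eta$ that has output law $Q$ and optimal sensor $i(Q)$. By maximality, $\Theta$ contains all these instances.

**The lower bound.** Suppose that $\Theta$ omits an OD instance with output law $Q$. By the previous step, $q(Q)>b$. Sensor 2 is then optimal in the omitted instance, so $i(Q)=1$.

Let $\theta^\circ$ be the SD instance with $Y=1$ and $S=(0,1,\dots,1)$. For $s\in[0,1]$, let $\theta_s=(1-s)\theta_Q^1+s\theta^\circ\in\Theta_\eta$, with output law $Q_s$. In each $\theta_s$, sensor 2 is optimal and sensor 1 has gap at least $q(Q)-b$.

We have $i(Q_0)=1$, and $i(Q_1)=2$ because $\theta^\circ\in\Theta$. So there are arbitrarily close $s,s'$ with $i(Q_s)=1$ and $i(Q_{s'})=2$. Both $\theta^0_{Q_s}$ and $\theta_{s'}$ belong to $\Theta$. The laws of the two histories are within $T|s-s'|$ in total variation. Hence the two expected regrets sum to at least
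$$T\min\{b,q(Q)-b\}\,(1-T|s-s'|).$$
Letting $|s-s'|\to0$ proves the bound.

If $\Theta$ omits no OD instance, then $\Theta=\Theta_{\rm OD}$ by maximality of the latter. Finally, in the setting of Appendix D, $\Theta$ always contains $\theta_-$. Either it also contains $\theta_+$ and that proof applies, or the bound above gives $\mathcal R_T^*(\Theta)\ge\varepsilon T/16$. ∎

## F Proof of Theorem 4

Theorem 1 gives $\tau\lesssim H$. By the definition of $H$ and (4),
$$H\le\min\Big\{\frac{16\log K}{\eta^2},\ \frac{4\sqrt K}{\eta}\log\frac{4K}\eta,\ K^{(1/2+o(1))K}\Big\}.$$
This proves the upper bounds. The lower bounds use the following lemma.

**Lemma 4.** Let $b\ge1/40$, and let $\Pi_\pm$ be priors on output laws. Suppose that $\Pi_-\{q\le b\}\ge0.9$ and $\Pi_+\{q\ge b+1/40\}\ge0.9$. Suppose also that the two mixture laws of $T_0$ output vectors are within $0.3$ in total variation. Then $\tau>T_0$.

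*Proof.* Fix $T\le T_0$, and let $F$ be the fraction of rounds in which an algorithm selects sensor 1. Use $\theta_Q^0$ under $\Pi_-$ and $\theta_Q^1$ under $\Pi_+$, on the stated events. Twice the algorithm's worst-case regret is at least
$$\tfrac T{40}\big(\mathbb E_-[1-F]+\mathbb E_+[F]-0.2\big)\ge\tfrac T{80}.$$
So the minimax regret is at least $T/160$. ∎

In both cases below, $X=(1,X')$ has a constant first coordinate, and $\xi=2X'-\mathbf 1$. The constraint in $\beta_\delta$ then implies
$$|\mathbb E_\pi y|\le\delta,\qquad\|\mathbb E_\pi[y\xi]\|_\infty\le3\delta.\tag{9}$$

### Case I: $K^{-1/5}\le\eta\le1/300$

Take $d=1$, so that $\alpha\ge1/4$, and take $b=1/10$. Let $m$ be the largest odd integer at most $(300\eta)^{-2}$. Let $X'$ consist of $m$ groups of $g=\lfloor(K-5)/m\rfloor\ge K/(2m)$ independent fair bits.

**The priors.** Under $\Pi_+$, let $Z$ be a further independent fair bit. The choice $y=2Z-1$ gives $\beta_0\ge1/2$. Hence $q\ge1/8=b+1/40$.

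Under $\Pi_-$, draw a set $B$ with one uniform index from each group. Put $G_B=m^{-1/2}\sum_{k\in B}\xi_k$ and $2Z-1=\operatorname{sign}G_B$. The sharp Khintchine inequality [15] gives $a:=\mathbb E|G_B|\in[2^{-1/2},1]$. Therefore
$$\mathbb E(\operatorname{sign}G_B-aG_B)^2=1-a^2\le1/2.$$
With (9), this yields $\beta_\delta\le\frac12(\delta+2^{-1/2}+3\delta\sqrt m)$. By Lemma 3,
$$q\le2^{-1/2}/8+3\eta\sqrt m<b.$$

**Indistinguishability.** The likelihood ratio of one draw of $(Z,X)$ under $B$, relative to $\Pi_+$, is $\Lambda_B=1+(2Z-1)\operatorname{sign}G_B$. The Fourier coefficient of majority on a set depends only on the size $k$ of that set. Call it $f_k$, and note that $f_0=0$. If $V=|B\cap B'|$, then
$$\mathbb E_+[\Lambda_B\Lambda_{B'}]=1+\sum_{k\ge1}\binom Vkf_k^2\le1+\frac Vm\sum_{k\ge1}\binom mkf_k^2=1+\frac Vm.$$

For independent $B,B'$ we have $V\sim\mathrm{Binomial}(m,1/g)$. Let $T_0=\lfloor(m/5)\log K\rfloor$. For $T_0$ draws, the second moment of the mixture likelihood ratio is at most
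$$\mathbb Ee^{T_0V/m}\le\exp(mK^{1/5}/g)\le\exp(2m^2K^{-4/5})\le1.01.$$
So the total variation distance is at most $0.05$. These draws suffice to simulate $T_0$ output vectors. Lemma 4 gives $\tau\gtrsim\eta^{-2}\log K$.

### Case II: $\eta<K^{-1/5}$

We use the following consequence of [16, Theorem 5.39]. There is an absolute constant $a_1$ such that a matrix of independent random signs, with $m=\lceil a_1N\rceil$ rows and at most $2N$ columns, has least singular value at least $\sqrt m/2$ with probability $1-o(1)$ as $N\to\infty$.

Set $b=1/32$ and
$$N=\min\{\lfloor K/\log K\rfloor,\ \lfloor(320\eta)^{-2}\rfloor\},\qquad U=\frac1{320\eta\sqrt N}\in[1,\infty].$$
Then $N\to\infty$ uniformly in $\eta$. Let $X'$ have length $m=\lceil a_1N\rceil$. Let $d$ be the largest integer at most $K-m-4$ with $d^2\chi(d)\le U$.

**Matching moments.** Put $J=\lceil\sqrt{\log N}\rceil$ and $x_l=4^l$ for $0\le l<J$. The Lagrange coefficients
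$$\ell_l=\prod_{k\ne l}(1-4^{l-k})^{-1}$$
satisfy $\sum_l\ell_lP(x_l)=P(0)$ for every polynomial $P$ of degree less than $J$. The factors with $k>l$ have product at most $3/2$, and each other factor has absolute value at most $1/3$. Hence $\sum_l|\ell_l|\le9/4$.

Since $\sum_l\ell_l=1$, the sum $\ell^+$ of the positive coefficients is at most $13/8$. The probability measures
$$\nu_-=\frac1{\ell^+}\sum_{\ell_l>0}\ell_l\,\delta_{x_l},\qquad\nu_+=\frac1{\ell^+}\Big(\delta_0+\sum_{\ell_l<0}|\ell_l|\,\delta_{x_l}\Big)$$
have equal moments of all degrees below $J$. Also, $\nu_+(\{0\})\ge8/13$.

**The priors.** Under $\Pi_\pm$, create $\mathrm{Poisson}(N\nu_\pm(\{x_l\})/x_l)$ atoms of weight $x_l$, independently for each $l$. Attach an independent uniform vector $(Z,X')$ to each atom. Add a diffuse component of weight $N\nu_\pm(\{0\})$, which returns a fresh uniform vector whenever it is drawn. Let $\Gamma$ be the total weight, and let $\pi$ be the normalized mixture (arbitrary if $\Gamma=0$).

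The weight $\Gamma$ has mean $N$ and variance at most $4^JN=o(N^2)$. So $\Gamma/N\to1$ in probability.

Under $\Pi_+$, the diffuse component has mass at least $1/2$ with probability $1-o(1)$. Take $y=(2Z-1)\,\mathbb P\{\text{diffuse}\mid Z,X'\}$. Then $\mathbb E_\pi[yX]=0$ and $\mathbb E_\pi[yZ]\ge1/4$. Hence $q\ge1/16\ge b+1/40$.

Under $\Pi_-$, there is no diffuse component. With probability $1-o(1)$, there are at most $2N$ atoms, and their vectors $\xi$ satisfy the singular value bound. For $y$ feasible in $\beta_\delta$, let $u$ list the mass of each atom times its value of $y$. By (9), $(\sqrt m/2)\|u\|_2\le3\delta\sqrt m$. Therefore
$$|\mathbb E_\pi[yZ]|\le\|u\|_1\le6\delta\sqrt{2N}\le9\delta\sqrt N.$$
Lemma 3 and (6) give $q\le10d^2\chi(d)\eta\sqrt N\le b$.

**Indistinguishability.** Put $\lambda=N^{-1/J}/(2\cdot4^J)=N^{-o(1)}$, and draw a sample of size $\mathrm{Poisson}(\lambda\Gamma)$ from $\pi$. Let $F_k$ count the atoms drawn exactly $k$ times, with each diffuse draw counted in $F_1$. By Poisson thinning, under each prior the variables $F_1,F_2,\dots$ are independent and Poisson, with means
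$$\frac{N\lambda^k}{k!}\int x^{k-1}e^{-\lambda x}\,\nu_\pm(dx),\qquad\text{where }0^0=1.$$
Given these counts, the sample is a random shuffle of independent uniform vectors, $F_k$ of which are repeated $k$ times. This conditional law is the same under both priors.

The total variation distance between two Poisson laws is at most the difference of their means. Expand $e^{-\lambda x}$ and cancel the moments of degree below $J$. The distance between the two sample laws is then at most
$$N\sum_{\substack{k\ge1,\ j\ge0\\k+j>J}}\frac{(\lambda4^J)^{k+j}}{k!\,j!}\le N\sum_{s>J}\frac{N^{-s/J}}{s!}\le\sum_{s>J}\frac1{s!}=o(1).$$

Let $T_0=\lfloor\chi(d)\lambda N/2\rfloor$. By (6), the number of rare types in $T_0$ rounds is binomial with mean at most $\lambda N/4$. Since $\lambda N\to\infty$, this number is at most $\lambda N/2$ with probability $1-o(1)$. The Poisson sample has at least $\lambda N/2$ draws with probability $1-o(1)$. It can therefore simulate $T_0$ output vectors except with probability $o(1)$. For large $K$, Lemma 4 gives
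$$\tau\ge\chi(d)N^{1-o(1)}.$$

**Evaluating the bound.** If $d=K-m-4$, then $d=(1-o(1))K$, and (4) gives $\tau\ge K^{(1/2-o(1))K}$.

Otherwise $(d+1)^2\chi(d+1)>U$. By (4), for each fixed $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all $k\ge1$,
$$\chi(k)\ge c_\epsilon\big((k+1)^2\chi(k+1)\big)^{1-\epsilon}.$$
Hence $\tau\ge c_\epsilon(UN)^{1-\epsilon}$ for large $K$, where
$$UN=\frac{\sqrt N}{320\eta}\gtrsim\min\Big\{\frac1{\eta^2},\ \frac{\sqrt{K/\log K}}\eta\Big\}.$$
Since $1/\eta>K^{1/5}$, constants and powers of $\log K$ change the exponent by only $o(1)$. As $\epsilon$ is arbitrary, the theorem follows. ∎
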